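# Burke's theorem for exclusion in a priority queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prioritising exclusion process (PEP) of de Gier and Finn, customers waiting for an exponential server overtake neighbours of lower priority at a finite rate. We ask what such a queue does to the stream passing through it. We prove that PEP queues in series with a common overtaking rate are interchangeable, and we classify the class-dependent nearest neighbour overtaking rules with this property. For any finite number of classes and any class rates, a stable PEP queue has a unique ergodic fixed point, which does not depend on the service rate. Along a line of stable queues with bounded service rates, it attracts every ergodic input with the same class rates and Poisson arrival times. For two classes we construct the fixed point, and the joint stationary state of a line fed by it. With this input the domain wall approximation of de Gier and Finn becomes exact, after a change of its bulk density. We obtain the mean waiting times at the fixed point for any number of classes.

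## 1. Introduction

In this work we study the output of the prioritising exclusion process (PEP). The PEP was introduced by de Gier and Finn [1] as a single server queue in which a high priority customer changes places, at rate $p$, with a low priority customer directly ahead. They considered independent Poisson arrivals, and found domain wall solutions that are exact for an overloaded queue and approximate for a stable one. Suppose now that departing customers join a second such queue, then a third, and so on. Does the order of the servers matter? Does the stream settle down, and if so, to what?

Without priorities the answers are classical. A Poisson stream leaves a stable exponential server as a Poisson stream [2]. It is the only ergodic fixed point of its rate [3], and it is attractive [4]. Exponential servers in series can be permuted without changing the law of the output [5].

The answers are also known under strict priority, which is the limit $p\to\infty$. Ferrari and Martin [6] constructed the multi-class fixed points, and Martin and Prabhakar [7] derived them from a multi-class interchangeability theorem, using a coupling of Tsoucas and Walrand [8]. Ayyer and Martin [9] proved a related result for the multispecies PushTASEP. The arguments of [6, 7] use the fact that under strict priority the top $k$ classes form an ordinary queue of their own. At finite $p$ this is false, because low priority customers obstruct those behind them.

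There is also a connection with lattice gases. If each server is drawn as a hole, a line of identical PEP queues becomes a multispecies totally asymmetric simple exclusion process (TASEP), with rates depending on the species overtaken. On a ring, its two-species stationary state has a matrix product form [10, 11]. The multispecies chain was studied by Lam and Williams [12] and is Yang–Baxter integrable [13]. Those stationary states describe configurations at one time. Our questions concern the whole departure process, for general inputs and unequal servers.

We show that both Burke's theorem and interchangeability survive at finite $p$. In Section 2 we prove that servers using a common overtaking rule are interchangeable exactly when priority is a partial order and the overtaking rate is set by the customer who gives way (Theorem 1). In Section 3 we construct the two-class fixed point from the *overloaded* solution of [1]. A *stable* queue fed by it has exactly the domain wall form proposed there as an approximation (Theorem 2). In Section 4 we prove existence and uniqueness of the fixed point for any number of classes, and convergence to it from inputs with Poisson arrival times. We also compute all of its mean waiting times (Theorem 3).

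### 1.1 The model

Customers belong to classes $1,\dots,m$. The state of a queue is a word $w=w_n\dots w_1$ in these classes, with position $1$ at the server. An arrival adds a letter on the left. At the service rate $\mu$ the rightmost letter, if there is one, is removed. For queues in series, it joins the next queue at once.

An *overtaking rule* is a set of rates $p_{xy}\ge0$, with $p_{xx}=0$, at which neighbours in the same queue make the move $xy\to yx$. The *$m$-class PEP* has
$$p_{xy}=p\ \text{ if }x<y,\qquad p_{xy}=0\ \text{ otherwise},$$
where $0<p<\infty$. The model of [1] is the case $m=2$. All queues in a line use the same rule, and general rules occur only in Sections 2.1–2.4 and Theorem 1.

We write measures as linear combinations of states, and call the sum of the coefficients the *mass*. Define
$$h(xy)=p_{xy}\,(yx-xy).$$
Let $h_i$ be $h$ acting on positions $i+1$ and $i$. On words of length $n$ we set $h_0=h_n=0$ and $H=h_1+\dots+h_{n-1}$. We write $\chi$ for an indicator, and $X\sim\mathrm{Geo}(q)$ if $P(X\ge i)=q^i$ for $i\ge0$.

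### 1.2 Streams and fixed points

A *stream* with rates $\lambda_1,\dots,\lambda_m>0$ is a stationary simple point process on $\mathbb R$, marked by classes, in which class $x$ almost surely has asymptotic density $\lambda_x$. This includes every ergodic process with these intensities. Put $\lambda=\sum_x\lambda_x$.

A stream has *Poisson epochs* if its points, with classes ignored, form a Poisson process. The classes may depend on the points and on each other. The input used in [1] is the special case of independent classes.

We drive a PEP queue by independent Poisson clocks, which are also independent of the input. The service clock has rate $\mu$. For each $i\ge1$, a clock of rate $p$ puts the customers at positions $i+1$ and $i$, if both are present, in priority order.

If $\lambda<\mu$, there is a unique stationary queue length process, and it vanishes at arbitrarily early and late times [14]. The word is then determined by running the clocks from the last empty time. The departures form a stream with the same rates, which is ergodic if the input is. We write $\Phi_\mu$ for the resulting map on laws of streams. A *fixed point* is a solution of $\Phi_\mu F=F$.

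We use the following facts.

* **Starting from empty.** Fix $t$. A finite line of stable queues started empty at time $-T$ agrees with the stationary line on $[t,\infty)$, almost surely for all large $T$. Indeed, its queue lengths never exceed the stationary ones, so each queue in turn couples when its stationary version next empties.
* **Burke's theorem [2].** If a stream has Poisson epochs, so does its image under $\Phi_\mu$.
* **The Mountford–Prabhakar theorem [4].** Pass an ergodic point process of rate $\lambda<\mu$ through $n$ independent exponential servers of rate $\mu$. As $n\to\infty$, the output converges weakly to a Poisson process of rate $\lambda$.

As in [1], waiting time means the time from arrival to removal. By Little's law, the mean number of class $x$ customers in a stationary queue is $\lambda_x\overline W_x$, where $\overline W_x$ is their mean waiting time.

## 2. The order of the servers

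Consider two initially empty queues in series, with service rate $u$ upstream and $v$ downstream. We call them *interchangeable* if, for every finite list of arrival times and classes, the joint law of the departure times and classes from the second queue is unchanged when $u$ and $v$ are exchanged.

**Theorem 1.** *Let $u\ne v$ be positive, and let both queues use the same overtaking rule. The following are equivalent.*

*(a) The queues are interchangeable.*

*(b) On words of length three, $[h_1+h_2,\;h_2h_1]=0$.*

*(c) The relation $x\succ y$ defined by $p_{xy}>0$ is a strict partial order, and for $x\succ y$ the rate $p_{xy}$ depends only on $y$.*

The $m$-class PEP satisfies (c). Exchanging neighbouring servers, conditionally on their input, shows that any finite line of PEP queues can be reordered freely. Customers of one class never pass each other, so the joint law of the individual times spent in the line is also unchanged.

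### 2.1 Rate equations

Concatenate the two queues into a word $w$ of length $n$. Write $w\otimes e_k$ for the state in which positions $1,\dots,k$ are downstream. Between external arrivals and final departures, measures evolve by
$$L(w\otimes e_k)=\big(H-h_k-u\chi_{k<n}-v\chi_{k>0}\big)w\otimes e_k+u\chi_{k<n}\,w\otimes e_{k+1}.\tag{1}$$
The term $h_k$ is subtracted because there is no overtaking between different queues. An arrival and a departure of class $x$ act as
$$A_x(w\otimes e_k)=xw\otimes e_k,\qquad D_x(w\otimes e_k)=v\chi_{k>0}\,\partial_xw\otimes e_{k-1}.$$
Here $\partial_x$ deletes the rightmost letter if it is $x$, and gives zero otherwise. Let $L'$ and $D'_x$ be the operators with $u$ and $v$ exchanged.

To find the probability density of a given output on $[0,t]$, apply the corresponding time-ordered product of operators $e^{sL}$, $A_x$ and $D_x$ to the empty state, and take the mass. Therefore (a) follows if there is a linear map $T$ that preserves mass, fixes the empty state, and satisfies
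$$TA_x=A_xT,\qquad TD_x=D'_xT,\qquad TL=L'T.\tag{2}$$
The map need not be positive.

### 2.2 The exchange operator

Assume (b). Put $q=v/u$ and $g_i=1+h_i/u$. For $0\le j\le k$ define
$$\theta_{kj}=g_{k-1}g_{k-2}\cdots g_{j+1},\qquad
\omega_{kj}=\begin{cases}(1-q)q^j,&j<k,\\ q^k,&j=k,\end{cases}$$
with $\theta_{kj}=1$ if $j\ge k-1$. We take
$$T(w\otimes e_k)=\sum_{j=0}^k\omega_{kj}\,\theta_{kj}w\otimes e_j.\tag{3}$$
With one class, this is the truncated geometric map that exchanges two speeds in the TASEP (see [15]). The new factor $\theta_{kj}$ rearranges the customers in positions $j+1,\dots,k$, who are sent back upstream.

Each $g_i$ preserves mass and $\sum_j\omega_{kj}=1$, so $T$ preserves mass. It fixes the empty state and commutes with $A_x$. For $j\ge1$ we have $u\omega_{kj}=v\omega_{k-1,j-1}$ and $\partial_x\theta_{kj}=\theta_{k-1,j-1}\partial_x$. These give the second identity in (2).

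For the third we need
$$[H-h_j-h_k,\;\theta_{kj}]=0,\qquad j<k.\tag{4}$$
Condition (b) is the local relation of Fomin and Greene [16], and (4) is an instance of their commutation theorem. Here is a direct proof. The $h_i$ with $i<j$ or $i>k$ act on other positions than $\theta_{kj}$. Each remaining $h_i$ commutes with every factor except possibly $g_{i\pm1}$. Expanding by the Leibniz rule and grouping terms, the commutator in (4) is
$$\sum_{i=j+1}^{k-2}g_{k-1}\cdots g_{i+2}\,[h_i+h_{i+1},\;g_{i+1}g_i]\,g_{i-1}\cdots g_{j+1}.$$
The inner bracket equals $u^{-2}[h_i+h_{i+1},h_{i+1}h_i]$, which vanishes by (b).

Now apply $L'T$ and $TL$ to $w\otimes e_k$, and compare the coefficients of $e_j$.

*Case $j<k$.* Write $\theta=\theta_{kj}$ and $\omega=\omega_{kj}$. Then
$$v\,\omega_{k,j-1}\theta_{k,j-1}=\omega\,\theta\,(u+h_j)\quad(j>0),\qquad
u\,\omega_{k+1,j}\theta_{k+1,j}=\omega\,(u+h_k)\,\theta\quad(k<n).$$
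The two coefficients are therefore
$$\omega\big((H-h_j-v)\theta+\theta h_j\big)w\qquad\text{and}\qquad\omega\big(\theta(H-h_k-v)+h_k\theta\big)w.$$
These expressions also hold for $j=0$ and for $k=n$, since $h_0=h_n=0$. They are equal by (4).

*Case $j=k$.* Since $v(1-q)/q=u(1-q)=u-v$, both coefficients are
$$q^k\big(H-h_k-v\chi_{k<n}-v\chi_{k>0}\big)w.$$

*Case $j=k+1\le n$.* The coefficients are $vq^kw$ and $uq^{k+1}w$, which are equal.

This proves (2), so (b) implies (a).

### 2.3 Three customers

Assume (a), and let three customers arrive in a given order at time $0$. This input is allowed, because its output law is the total variation limit of those for distinct arrival times.

The joint density of the three departures is continuous on the set $t_1<t_2<t_3$, and extends continuously to its boundary. At $t_1=t_2=t_3=t$, regarded as a matrix from input words to output words, it is $v^3$ times the block of $e^{tL}$ leading from $e_0$ to $e_3$. By (1), its Laplace transform at $z>0$ is
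$$(uv)^3\big((z+u-H)\,Y\,(z+v-H)\big)^{-1},\qquad Y=(z+u+v-h_2)(z+u+v-h_1).$$
By (a), this matrix is symmetric under the exchange of $u$ and $v$. Inverting both versions and subtracting gives
$$0=(u-v)[H,Y]=(u-v)[h_1+h_2,\;h_2h_1].$$
Hence (a) implies (b).

### 2.4 The admissible rules

Put $\Delta=[h_1+h_2,h_2h_1]$. For $x\neq y$ we have $h_2(xxy)=0$ and $h_2h_1(xxy)=p_{xy}^2(yxx-xyx)$. The contributions of $h_2^2h_1$ and $h_2h_1^2$ cancel, leaving
$$\Delta(xxy)=p_{xy}^2\,p_{yx}\,(xyx-xxy).$$
Thus (b) forces $p_{xy}p_{yx}=0$ for all $x,y$. So does (c), and we may assume it from now on.

For any $x,y,z$, write $a=p_{xy}$, $b=p_{xz}$ and $c=p_{yz}$. Then
$$\begin{aligned}
h_1h_2h_1(xyz)&=abc\,(zyx-zxy-yzx+yxz)+ac^2(xzy-xyz),\\
h_2h_1h_2(xyz)&=abc\,(zyx-zxy-yzx+xzy)+a^2c\,(yxz-xyz),\\
h_2^2h_1(xyz)&=-b^2c\,(zxy-xzy)+a^2c\,(yxz-xyz),\\
h_2h_1^2(xyz)&=-bc^2(zxy-xzy)+ac^2(yxz-xyz).
\end{aligned}$$
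Combining these,
$$\Delta(xyz)=ac(b-c)\,(yxz-xzy)-bc(b-c)\,(zxy-xzy).$$
This vanishes whenever two letters coincide. For distinct letters it vanishes if and only if
$$ac(b-c)=0\qquad\text{and}\qquad bc(b-c)=0.$$
The first equation says that $x\succ y\succ z$ implies $p_{xz}=p_{yz}$, and in particular $x\succ z$. The second says that all classes that overtake $z$ do so at one rate. Together they are equivalent to (c). This completes the proof of Theorem 1. ∎

### 2.5 Stationary queues

We record two consequences for PEP queues fed by a stream with $\lambda<\min(u,v)$. Starting from empty in the remote past, Theorem 1 gives
$$\Phi_u\Phi_v=\Phi_v\Phi_u.\tag{5}$$

For a word $w$ of length $i$, let $Q_{u,v}(w)$ be the probability that the downstream queue has at least $i$ customers and that its positions $i,\dots,1$ hold $w$. Summing (2) over outputs shows that $T$ maps the state distribution of one system, started empty, to that of the other. For $j\ge i$, the operator $\theta_{kj}$ preserves mass and does not touch the first $i$ positions. Also $\sum_{j=i}^k\omega_{kj}=q^i$ for $k\ge i$. Hence
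$$u^i\,Q_{v,u}(w)=v^i\,Q_{u,v}(w),\tag{6}$$
and this identity passes to the stationary line.

## 3. The two-class fixed point

In this section $m=2$. We write $\mathsf 1$ for a high priority customer and $\mathsf 0$ for a low priority customer.

### 3.1 A domain wall source

Let $\alpha$ be the unique root in $(0,1)$ of
$$\lambda\alpha+p\alpha(1-\alpha)=\lambda_1.\tag{7}$$
Equivalently $\lambda_2=(1-\alpha)(\lambda-p\alpha)$, so $p\alpha<\lambda$. Let $B=\alpha\mathsf 1+(1-\alpha)\mathsf 0$ be the law of a Bernoulli letter.

The service frame solution of [1], with bulk density $\alpha$ and service rate $\lambda$, can be written as $\cdots BBB\,\mathsf 1^K$ with $K\sim\mathrm{Geo}(p\alpha/\lambda)$. The jam of [1] consists of these $K$ customers, together with any run of $\mathsf 1$'s at the front of the Bernoulli part. This suggests the following *source*, a Markov chain on $K\in\{0,1,2,\dots\}$ which emits customers.

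* At rate $p\alpha$, the value of $K$ increases by one.
* At rate $\lambda$, a customer is emitted. If $K>0$, the customer has high priority and $K$ decreases by one. If $K=0$, the class is drawn from $B$.

In equilibrium $K\sim\mathrm{Geo}(p\alpha/\lambda)$. Let $F$ be the law of the emitted stream. It is ergodic and has Poisson epochs. Its high priority rate is $p\alpha+(\lambda-p\alpha)\alpha=\lambda_1$.

As $p\to0$, the source emits two independent Poisson streams. As $p\to\infty$, we have $\alpha\to0$ and $p\alpha\to\lambda_1$. The source then emits the departures and unused services of an $M/M/1$ queue, which is the fixed point of [6, 7]. For $0<p<\infty$ the classes in $F$ are not independent: just after a low priority customer, high priority customers appear at rate $\lambda\alpha<\lambda_1$.

**Theorem 2.** *Feed $F$ into a stationary line of $J$ two-class PEP queues with service rates $\mu_1,\dots,\mu_J>\lambda$. The output of every queue has law $F$.*

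*The joint state at a fixed time has the following law. Take independent variables*
$$K_J\sim\mathrm{Geo}(p\alpha/\lambda),\qquad N_j\sim\mathrm{Geo}(\lambda/\mu_j),\qquad G_j\sim\mathrm{Geo}(p\alpha/\mu_j),$$
*and set*
$$K_{j-1}=(K_j-N_j)^++G_j,\qquad j=J,\dots,1.\tag{8}$$
*The source is in state $K_0$, and queue $j$ has length $N_j$. The $\min(K_j,N_j)$ customers nearest its server have high priority. All other customers in the line have independent classes with law $B$.*

For equal service rates, (8) is a queueing counterpart of the matrix product states of [10, 11]. Our proof is an intertwining in the sense of Rogers and Pitman [17], and gives the output process and the state together.

### 3.2 The source followed by a queue

Write $|K\rangle$ for a state of the source, and $S|K\rangle=|K+1\rangle$. Between emissions the source evolves by
$$L_0=p\alpha S-(p\alpha+\lambda).$$
Its emission operator, with the emitted letter as second factor, is
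$$E|0\rangle=\lambda|0\rangle\otimes B,\qquad E|K\rangle=\lambda|K-1\rangle\otimes\mathsf 1\quad(K\ge1).$$

Attach one queue of rate $\mu>\lambda$, and denote its length by $N$. Between departures the pair evolves by
$$\widetilde L=L_0+E+H-\mu\chi_{N>0},$$
where $E$ now places the emitted letter on the left of the word. The emission operator $\widetilde E$ of the pair detaches the rightmost letter and multiplies by $\mu$. It vanishes on the empty word.

Put $r=\lambda/\mu$ and $s=p\alpha/\mu$. Let $\gamma_0$ be the law $\mathrm{Geo}(s)$, and $\gamma_i=S^i\gamma_0$. Define a Markov kernel by
$$\Lambda_\mu|K\rangle=(1-r)\Big(\sum_{N=0}^{K}r^N\,\gamma_{K-N}\otimes\mathsf 1^N+\sum_{l\ge1}r^{K+l}\,\gamma_0\otimes B^l\mathsf 1^K\Big).\tag{9}$$
We claim that
$$\widetilde E\Lambda_\mu=(\Lambda_\mu\otimes\mathrm{id})E,\qquad \widetilde L\Lambda_\mu=\Lambda_\mu L_0.\tag{10}$$

Detaching the rightmost letter in (9) gives $r\Lambda_\mu|K-1\rangle\otimes\mathsf 1$ if $K\ge1$, and $r\Lambda_\mu|0\rangle\otimes B$ if $K=0$. Since $\mu r=\lambda$, the first identity follows.

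The second identity reads
$$\big(p\alpha S+E+H-\mu\chi_{N>0}\big)\Lambda_\mu|K\rangle=p\alpha\,\Lambda_\mu|K+1\rangle.\tag{11}$$
We have $h(BB)=p\alpha(B\mathsf 1-\mathsf 1B)$ and $h(B\mathsf 1)=h(\mathsf{11})=0$. The overtaking terms therefore telescope, as they do in [1]:
$$H\,B^l\mathsf 1^K=p\alpha\,\big(B^{l-1}\mathsf 1-\mathsf 1B^{l-1}\big)\mathsf 1^K.$$
From $\gamma_0=(1-s)|0\rangle+s\gamma_1$ we also obtain
$$r^{-1}E\gamma_0=(\mu\gamma_0-p\alpha\gamma_1)\otimes B+p\alpha\,\gamma_0\otimes\mathsf 1,\qquad r^{-1}E\gamma_i=\mu\,\gamma_{i-1}\otimes\mathsf 1\quad(i\ge1).$$

Collect the terms of length $N$ on the left of (11), and divide by $(1-r)r^N$. For $N=0$ only $p\alpha\gamma_{K+1}$ is present. For $1\le N\le K$ the arrival and service terms cancel, leaving $p\alpha\,\gamma_{K+1-N}\otimes\mathsf 1^N$. For $N=K+l$ with $l\ge1$, the four operators give
$$\begin{aligned}
&p\alpha\,\gamma_1\otimes B^l\mathsf 1^K
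+\Big((\mu\gamma_0-p\alpha\gamma_1)\otimes B^l\mathsf 1^K+p\alpha\,\gamma_0\otimes\mathsf 1B^{l-1}\mathsf 1^K\Big)\\
&\qquad+p\alpha\,\gamma_0\otimes\big(B^{l-1}\mathsf 1-\mathsf 1B^{l-1}\big)\mathsf 1^K-\mu\,\gamma_0\otimes B^l\mathsf 1^K
\;=\;p\alpha\,\gamma_0\otimes B^{l-1}\mathsf 1^{K+1}.
\end{aligned}$$
In each case this is the corresponding term on the right of (11). Thus (10) holds.

All the operators are bounded on $\ell^1$ except $H$. That operator is a direct sum of finite Markov generators, with norm at most $2pN$ on words of length $N$. Under (9) the mean length is $r/(1-r)$ for every $K$, so $\Lambda_\mu$ maps $\ell^1$ boundedly into the domain of $\widetilde L$. It follows that $e^{t\widetilde L}\Lambda_\mu=\Lambda_\mu e^{tL_0}$.

Let $\pi=\mathrm{Geo}(p\alpha/\lambda)$. Summing over the emitted letter in (10) shows that $\Lambda_\mu\pi$ is stationary for the pair. The pair is an irreducible chain, so this is its only stationary distribution. Moving $\Lambda_\mu$ through time-ordered products, as in Section 2.1, shows that the pair started from $\Lambda_\mu\pi$ has the same output law as the source started from $\pi$. Hence $\Phi_\mu F=F$.

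The identities (10) retain the emitted letter, so the intertwining persists when that letter is passed to further queues. Thus $\Lambda_{\mu_1}$, applied to the source coordinate, maps the stationary law of the source with queues $2,\dots,J$ to that of the source with queues $1,\dots,J$. The kernel (9) is one step of (8), so induction on $J$ proves Theorem 2. ∎

### 3.3 Density profile and waiting times

Every queue in the line receives the stream $F$, so its marginal law is given by the case $J=1$. Let $\langle\tau_i\rangle_n$ be the probability that the length is $n$ and that position $i\le n$ has high priority. Then
$$\langle\tau_i\rangle_n=\Big(1-\frac\lambda\mu\Big)\Big(\frac\lambda\mu\Big)^n\Big(\alpha+(1-\alpha)\Big(\frac{p\alpha}{\lambda}\Big)^i\Big).\tag{12}$$

This has exactly the form of the bounded phase domain wall profile of [1]. There it is obtained by neglecting the equations in which the jam reaches the arrival end, and $\alpha$ solves $p\alpha^2-(p+\mu)\alpha+\lambda_1\mu/\lambda=0$. With input $F$ and with $\alpha$ given by (7), nothing is neglected. The constraint $p\alpha<\lambda$, which restricts that approximation, now always holds.

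By (12), the mean number of low priority customers is
$$(1-\alpha)\sum_{i\ge1}\Big(\Big(\frac\lambda\mu\Big)^i-\Big(\frac{p\alpha}\mu\Big)^i\Big)=\frac{\mu(1-\alpha)(\lambda-p\alpha)}{(\mu-\lambda)(\mu-p\alpha)}.$$
The mean total number is $\lambda/(\mu-\lambda)$, so Little's law gives
$$\overline W_1=\frac1{\lambda_1}\Big(\frac{\lambda\alpha}{\mu-\lambda}+\frac{p\alpha(1-\alpha)}{\mu-p\alpha}\Big),\qquad
\overline W_2=\frac{\mu}{(\mu-\lambda)(\mu-p\alpha)}.\tag{13}$$
The second formula is the strict priority waiting time, with $\lambda_1$ replaced by $p\alpha$.

## 4. Long lines

We return to the $m$-class PEP. Put $\lambda_{\le k}=\lambda_1+\dots+\lambda_k$. For $1\le k<m$, let $\alpha_k\in(0,1)$ solve (7) with $\lambda_{\le k}$ on the right, and set $\alpha_0=\lambda_{\le0}=0$.

The *$k$th projection* relabels classes $1,\dots,k$ as $\mathsf 1$ and the others as $\mathsf 0$. It maps the $m$-class PEP to the two-class PEP driven by the same clocks.

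**Theorem 3.** *Fix $p$ and the rates $\lambda_1,\dots,\lambda_m$. There is an ergodic stream $F$ with these rates that has the following properties.*

*(i) For every $\mu>\lambda$, it is the unique fixed point of $\Phi_\mu$ with these rates. Its projections are the streams of Section 3.1.*

*(ii) Let $\mathcal A$ be a stream with these rates and Poisson epochs. If every $\mu_j>\lambda$ and $\sup_j\mu_j<\infty$, then $\Phi_{\mu_n}\cdots\Phi_{\mu_1}\mathcal A\to F$ in total variation on each bounded time interval.*

*(iii) There is a random infinite word $\cdots X_2X_1$, whose law does not depend on $\mu$, such that the stationary queue with input $F$ and rate $\mu>\lambda$ is distributed as $X_N\cdots X_1$. Here $N\sim\mathrm{Geo}(\lambda/\mu)$ is independent of the word.*

*(iv) The mean waiting times in that queue are determined by*
$$\sum_{x>k}\lambda_x\overline W_x=\frac{\mu\,(\lambda-\lambda_{\le k})}{(\mu-\lambda)(\mu-p\alpha_k)},\qquad 0\le k<m.\tag{14}$$
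*If all $\mu_j=\mu$ in (ii), the mean waiting times at the $n$th queue converge to these values.*

### 4.1 Discrepancies

The following lemma adapts the coupling method of Mountford and Prabhakar [4] from points to class labels.

**Lemma.** *Let two jointly stationary streams have the same points and the same class rates. Pass both through a line of PEP queues with common clocks, where every $\mu_j>\lambda$ and $\sup_j\mu_j<\infty$. Let $\delta_n$ be the intensity of departures from queue $n$ at which the two classes differ. Then $\delta_n\to0$.*

*Proof.* If two classes differ, they differ in some projection, so we may take $m=2$. By ergodic decomposition and dominated convergence, we may assume that the pair of inputs is ergodic. The clocks are mixing, so the whole system is then ergodic.

The two copies have equal queue lengths at all times. Regard each arrival as a *slot*, which travels along the line in first come first served order and carries a pair of labels. Overtaking moves labels between adjacent slots. Call the pair $(\mathsf 1,\mathsf 0)$ a $+$ discrepancy, and the pair $(\mathsf 0,\mathsf 1)$ a $-$ discrepancy.

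When an overtaking clock rings, the front slot receives the coordinatewise maximum of the two pairs, and the rear slot receives the minimum. If the pairs are $+$ and $-$, in either order, both discrepancies disappear. Otherwise the pairs are exchanged or left in place, and we regard equal pairs as left in place. Thus discrepancies can be followed individually. They are never created, they keep their order, and they disappear only in pairs of opposite sign.

It follows that $\delta_n$ decreases to a limit $\delta$. Suppose that $\delta>0$, and call a discrepancy *permanent* if it never disappears. The class rates agree, so permanent discrepancies of each sign have intensity $\delta/2$. Here and below we use that a bijection between points, commuting with time shifts, preserves intensity.

By ergodicity, both signs of permanent discrepancy occur infinitely often in both time directions. Consider the pairs consisting of a permanent $+$ and the next permanent discrepancy, when the latter is a $-$. These pairs have some intensity $\kappa>0$, and they enter every queue with this same intensity.

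At the entrance to queue $n$, different pairs span disjoint time intervals and disjoint blocks of slots. Their mean duration is therefore at most $1/\kappa$, and their mean number of slots is at most $\lambda/\kappa$. By Markov's inequality, the pairs with duration at most $\ell=4/\kappa$ and at most $b=4\lambda/\kappa$ slots have intensity at least $\kappa/2$.

Call a block of consecutive slots in the input to queue $n$ a *candidate* if it obeys these two bounds, begins with a $+$, ends with a $-$, and contains no other discrepancy. Each of the short pairs above spans a candidate, so candidates have intensity at least $\kappa/2$. Candidates are disjoint. They are also determined by the input to queue $n$, and hence independent of its clocks.

Suppose that a candidate begins to arrive at time $t$. Condition on the input and on the clocks up to $t$. This determines the positions that the block will occupy if no service occurs, and at most $b+1$ overtaking clocks touch those positions. Consider the event that

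* the service clock does not ring in $(t,t+\ell+1]$;
* none of those overtaking clocks rings in $(t,t+\ell]$;
* their rings in $(t+\ell,t+\ell+1]$ are exactly the steps of a fixed bubble sort of the block.

Its conditional probability is at least some $\varepsilon>0$, depending only on $\ell$, $b$, $p$ and $\sup_j\mu_j$.

On this event, both labellings of the block end up sorted. One then dominates the other, so at most one sign remains. Two discrepancies have therefore disappeared inside the block. Different candidates give different such events, so
$$\delta_n\le\delta_{n-1}-\varepsilon\kappa$$
for every $n$. This is impossible, and hence $\delta=0$. ∎

Any two streams with Poisson epochs and the same rates can be realised on the same points, by drawing their classes conditionally independently given the points. This coupling is stationary, so the lemma applies. On an interval of length $t$, the two outputs of queue $n$ then differ with probability at most $t\delta_n$. We say that the streams *merge*.

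### 4.2 Existence and uniqueness

First, $\Phi_\mu$ has at most one fixed point with given rates. The Mountford–Prabhakar theorem, applied to each ergodic component, shows that a fixed point has Poisson epochs. Two fixed points therefore merge, and so they are equal.

Next, $\Phi_\mu$ is weakly continuous on streams with Poisson epochs of rate $\lambda$. To see this, fix a bounded interval and replace the stationary queue by one started empty at time $-T$. The probability of an error tends to zero as $T\to\infty$, uniformly over such streams, because the stationary length is always that of the same $M/M/1$ queue. Given the clocks, the output of the truncated queue on the interval is almost surely unchanged by small displacements of the finitely many relevant arrivals. Continuity follows.

Now fix $\mu>\lambda$. Let $\mathcal A_0$ consist of independent Poisson streams, and put $\mathcal A_n=\Phi_\mu^n\mathcal A_0$. All these streams have Poisson epochs, so their laws are tight. Let $F$ be a subsequential weak limit. It is stationary and has Poisson epochs.

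By the lemma and Theorem 2, each projection of $\mathcal A_n$ converges to the corresponding ergodic stream of Section 3.1. These are therefore the projections of $F$. In particular, $F$ almost surely has the required class densities. The streams $\mathcal A_0$ and $\mathcal A_1$ merge, so $\mathcal A_{n+1}\to F$ along the same subsequence. Continuity gives $\Phi_\mu F=F$.

For any $v>\lambda$, equation (5) gives
$$\Phi_\mu(\Phi_vF)=\Phi_v\Phi_\mu F=\Phi_vF.$$
By uniqueness, $\Phi_vF=F$. This proves (i), and (ii) follows because $\mathcal A$ merges with $F$.

It remains to show that $F$ is ergodic. Let $F_\omega$ be a random ergodic component of $F$. It almost surely has Poisson epochs and the given rates, so $\Phi_\mu^nF_\omega\to F$ by (ii). The map $\Phi_\mu$ preserves ergodicity and fixes $F$. By uniqueness of the ergodic decomposition, $\Phi_\mu^nF_\omega$ has the same distribution as $F_\omega$ for every $n$. Hence $F_\omega=F$ almost surely.

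### 4.3 Length dependence

Feed $F$ into two queues in series. The downstream queue also receives $F$, so $Q_{u,v}(w)$ does not depend on $u$. By (6), for a word $w$ of length $i$,
$$Q_{u,\mu}(w)=r^i\,\nu_i(w),\qquad r=\lambda/\mu,$$
where $\nu_i$ does not depend on $\mu$. The queue has at least $i$ customers with probability $r^i$, so $\nu_i$ is a probability distribution.

The probability that the queue is exactly $w$ is
$$r^i\Big(\nu_i(w)-r\sum_x\nu_{i+1}(xw)\Big).\tag{15}$$
This is non-negative for every $r<1$. Letting $r\uparrow1$ gives $\nu_i(w)\ge\sum_x\nu_{i+1}(xw)$. Both sides sum to one over $w$, so equality holds for each $w$.

The $\nu_i$ are therefore the marginals of one infinite word, and (15) equals $(1-r)r^i\nu_i(w)$. This proves (iii). The factorisation of the length dependence, assumed in [1] as an approximation, is thus exact at the fixed point for any number of classes.

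### 4.4 Waiting times

For $k\ge1$, equation (14) is the second formula in (13), applied to the $k$th projection. For $k=0$ it is the mean length of the $M/M/1$ queue.

Finally, let all $\mu_j=\mu$, and couple $\mathcal A$ with $F$ as in Section 4.1. The two versions of queue $n$ agree at time $0$ if the queue was empty at some time in $[-T,0]$ and no discrepancy entered during that interval. The first condition fails with a probability that is independent of $n$ and tends to zero as $T\to\infty$. The second fails with probability at most $T\delta_{n-1}$. The probability of disagreement therefore tends to zero.

All class counts are bounded by the queue length, which has law $\mathrm{Geo}(\lambda/\mu)$ for every $n$. Hence their means converge. Little's law completes the proof of Theorem 3. ∎

## 5. Conclusion

In this paper we have extended Burke's theorem and the interchangeability of exponential servers to priority queues with a finite overtaking rate. Interchangeability is decided by three customers. Among class-dependent nearest neighbour rules, it holds exactly when priority is a partial order and the rate depends only on the class overtaken. It fails, for example, if two classes can overtake each other in both directions.

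The fixed point also links the two phases studied in [1]. The exact solution of the unbounded phase defines a stream. That stream passes unchanged through every bounded queue with the same overtaking rate, and makes the domain wall profile exact there. With independent Poisson arrivals to a line of identical stable queues, (13) and (14) are the limiting mean waiting times far along the line.

Three questions remain open. For $m\ge3$ we have determined every two-class projection of the fixed point, but have not given its joint law in closed form. We have proved uniqueness among all streams, but attraction only for inputs with Poisson epochs. Finally, the coupling of Section 4.1 gives no rate of convergence.
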